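\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{Fair Max-Min Diversification in Polynomial Time\\ with Laminar Quotas and One Crossing Color}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Fair Max-Min Diversification (FMMD), we select $k$ of $n$ points in a metric
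space, subject to quotas on $m$ colors, so that the closest selected pair is as
far apart as possible. Known constant-factor approximations that respect all
quotas need time at least exponential in $m$ or in $k$, even for disjoint colors.

We give a constant-factor approximation in randomized time $\poly(n,m)$ when the
colors form a laminar family together with one further color that may cross all
the others. All lower and upper quotas are met exactly. This covers selection
under two attributes, one with any number of values and one binary, where the
feasible sets are not the bases of a matroid. The algorithm is a deterministic
reduction to bipartite Exact Matching. Conversely, every constant-factor
approximation for this problem solves bipartite Exact Matching. Without the
crossing color the algorithm is deterministic, which answers the main open
question of Mahabadi, Narayanan and Sivashankar. Our factors are large: $2^{21}$
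with the crossing color and $2^{17}$ without it.
\end{abstract}

\section{Introduction}

A summary of a data set should not contain near-duplicates. \emph{Max-Min
Diversification} makes this precise by asking for $k$ points of a metric space
whose smallest pairwise distance is maximum. Farthest-point traversal gives a
$2$-approximation, and no better factor is possible unless
$P=NP$~\cite{Gon85,RRT94}.

A summary is often also required to represent several populations. In \emph{Fair
Max-Min Diversification} (FMMD), introduced by Moumoulidou et al.~\cite{MMM21},
the populations are colors, and each color has a quota. Populations usually come
from more than one attribute. A committee may have a prescribed number of seats
for each country and, across all countries, a prescribed number for women. The
colors then overlap.

Mahabadi, Narayanan and Sivashankar~\cite{MNS26} gave a $6$-approximation that
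meets all quotas exactly. It takes time $2^{O(m2^m)}\poly(n)$ for $m$ disjoint
colors and $2^{2^{O(m^2)}}\poly(n)$ for $m$ overlapping colors. They asked whether
a constant factor is possible in time $\poly(n,m)$ for disjoint colors.

We show that it is, and that it remains possible for the committee above, with
any number of countries. The second statement has a different nature from the
first. Quotas on countries define a matroid, but one more quota that crosses them
does not. The natural linear program then has an unbounded integrality gap, and
the problem contains Exact Matching, the red--blue perfect matching problem of
Papadimitriou and Yannakakis~\cite{PY82}. Our main result is that, up to a
constant factor in the distances, it contains nothing harder.

\subsection{Problem Formulation}

Let $X$ be a set of $n$ points with a metric $d$. The \emph{diversity} $\diver(T)$
of $T\subseteq X$ is the least distance between two distinct points of $T$, and is
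$\infty$ if $|T|\le1$. Balls are open: $B(p,r)=\{q\in X:d(p,q)<r\}$. For a vector
$x$ indexed by points, $x(A)=\sum_{p\in A}x_p$ is the \emph{mass} of $A$.

\paragraph{Laminar quotas.}
The input contains a size $k$ and a laminar family $\cL$ of $m$ colors, so any two
colors are disjoint or nested. Each $A\in\cL$ has integer bounds
$0\le\ell_A\le u_A\le k$. A set $T$ is \emph{admissible} if $|T|=k$ and
$\ell_A\le|T\cap A|\le u_A$ for all $A\in\cL$. The exact-quota problem
of~\cite{MNS26} is the case in which $\cL$ is a partition and $\ell_A=u_A$.

\paragraph{One crossing color.}
Here the input also contains an arbitrary set $X_0\subseteq X$ of \emph{red}
points and bounds $\ell_0\le u_0$. A set $T$ is \emph{feasible} if it is
admissible and $\ell_0\le|T\cap X_0|\le u_0$. As $|T|$ is fixed, a quota on the
non-red points can be expressed in the same way. We assume that a feasible set
exists, and write $\OPT$ for the largest diversity of one.

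\paragraph{Exact Matching.}
Given a bipartite graph with some red edges and an integer $h$, \emph{bipartite
Exact Matching} asks for a perfect matching with exactly $h$ red edges. It can be
solved in randomized polynomial time~\cite{MVV87}.

\subsection{Our Results}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{One crossing color (Theorem~\ref{thm:crossing}).}
There is a randomized $2^{21}$-approximation with running time $\poly(n,m)$.
Randomness is used only in calls to bipartite Exact Matching.

\item \emph{Laminar quotas (Theorem~\ref{thm:laminar}).}
Without the crossing color, there is a deterministic $2^{17}$-approximation with
running time $\poly(n,m)$. For any given linear utility, the output can be
required to have at least the utility of an optimal solution. We need this
stronger form for~(i).

\item \emph{Limits (Proposition~\ref{prop:limits}).}
Any constant-factor approximation for the problem in~(i) solves bipartite Exact
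Matching. If both attributes may have many values, then every constant factor is
NP-hard.
\end{enumerate}

No quota is ever violated. By (i) and (iii), a deterministic polynomial-time
constant-factor approximation with one crossing color exists if and only if
bipartite Exact Matching is in $P$. We have not optimized the constants. When $m$
is small, the algorithms discussed next give much better factors.

\subsection{Prior and Related Work}

For disjoint colors with exact quotas, the polynomial-time factors are
$3m-1$~\cite{MMM21} and $m+1$~\cite{AMMM22}. Adriaens and Tatti~\cite{AT25}
obtained $O(m/\sqrt{\log m})$ when $k\le m$, allowing lower and upper quotas.
Constant factors have required more time. Besides~\cite{MNS26}, Wang et
al.~\cite{WMLF23} gave a $(5+\varepsilon)$-approximation in time exponential in
$k$, and Ansari et al.~\cite{AAB26} gave a $4$-approximation for constant $m$.

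Addanki et al.~\cite{AMMM22} introduced the \emph{ball LP} that we use, and
rounded it to solutions that are approximately fair. Mestre, Trinh and
Wirth~\cite{MTW26} adapted Haxell's augmentation argument to show that, for
disjoint colors, this LP estimates $\OPT$ within a factor of $4$. Their algorithm
for finding a corresponding solution takes time $2^{O(k)}\poly(n)$.

For overlapping colors with only lower quotas, Moumoulidou et al.~\cite{MMM21}
gave a factor exponential in $m$. The closest result to our main theorem is the
overlapping-color algorithm of~\cite{MNS26}. It permits arbitrary overlaps, but
on two attributes its running time is doubly exponential in the number of
attribute values.

\medskip

Several of our tools are classical. Repeated halving with the Lov\'asz Local
Lemma was used by Alon~\cite{Alo92} for strong colorings and by
Feige~\cite{Fei08} for fair allocation. Our separation of heavy and light regions
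is analogous to that of big and small items by Bansal and
Sviridenko~\cite{BS06}. Halving along Euler trails appears in Gabow's
edge-coloring algorithm~\cite{Gab76}. Section~\ref{sec:crossing} develops a
metric analogue of the Dulmage--Mendelsohn decomposition~\cite{DM58}. Changing a
matching one edge at a time is standard in reconfiguration~\cite{IDH11}, and
Yuster~\cite{Yus12} used partial exchanges along a cycle to reach an exact red
count at the cost of one edge.

\subsection{Technical Overview}

Suppose that the points are grouped into clusters that are pairwise far apart.
Choosing at most one point per cluster under laminar quotas is a flow problem,
and with a crossing color it is Exact Matching. The task is therefore to find
well-separated clusters that still contain a solution.

\paragraph{Sparsifying the ball LP.}
Let $x$ be a fractional solution in which every ball of radius $\OPT/2$ has mass
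at most $1$. If all nonzero entries of $x$ were at least a constant, a ball would
contain only a constant number of support points. The support would then fall
apart into clusters. We reach this situation by repeatedly doubling the
granularity of $x$. Each step perturbs the masses of balls, and the Local Lemma
keeps the total perturbation below $1/2$.

A ball that is already almost full cannot afford any perturbation. But two small
balls of mass more than $1/2$ either overlap or are far apart. We can therefore
surround the heavy places by disjoint \emph{cells}, whose capacities are enforced
exactly by the flow network. The network also controls the mass in the outer part
of each cell, which protects the balls that straddle its boundary.

\paragraph{Why the crossing color needs more.}
Take a long even cycle whose edges alternate between red and blue. It has
fractional perfect matchings with every intermediate red count, but only the two
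extreme counts occur integrally. Thus rounding cannot enforce the red quota. The
algebraic algorithm for Exact Matching can, but only after the clusters are
fixed.

\paragraph{A walk or a certificate.}
We compute two diverse admissible sets, one with at most as many red points as
the optimum and one with at least as many. We try to turn the first into the
second by exchanging one point at a time while keeping the set diverse. If this
works, the red count takes every intermediate value.

The obstacle is a cycle of exchanges, each blocked by the next. We can break such
a cycle by parking one point temporarily in an empty part of the space. If no
parking place can be reached, a cut in the network gives a \emph{certificate}: a
family of $s$ small balls whose union contains at least $s$ points of every
admissible set.

\paragraph{Freezing.}
The optimum has exactly one point in each ball of a certificate, and has no other
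point nearby. So we can make these balls into clusters and delete their
surroundings. We then repeat on the remaining points. In the end the instance is
split into a rigid part, which consists of separated clusters, and a flexible
part, in which every relevant red count is attained. Exact Matching handles the
rigid part.

\section{Preliminaries}

We assume that the colors in $\cL$ are nonempty and distinct, and that $X\in\cL$
with $\ell_X=u_X=k$. Then $\cL$ is a rooted tree under inclusion.

\subsection{The Quota Network}

Let $Y\subseteq X$, and let $\cC$ be a family of disjoint subsets of $Y$, called
\emph{clusters}. The network $\cN(Y,\cC)$ has a \emph{tree node} for each
$A\in\cL$, a node for each cluster, and a node $t$. Its arcs are as follows.
\begin{itemize}[leftmargin=*]
\item Each $A\ne X$ receives an arc from its parent, with bounds $[\ell_A,u_A]$.
The root $X$ receives an arc from $t$, with bounds $[k,k]$.
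\item Each $p\in Y$ has a \emph{point arc} with bounds $[0,1]$. Its tail is the
smallest color containing $p$. Its head is the cluster containing $p$, or $t$ if
there is none.
\item Each cluster has an arc to $t$ with bounds $[0,1]$.
\end{itemize}
A circulation is determined by its values on the point arcs. Circulations
correspond to the vectors $x\in[0,1]^Y$ that satisfy the laminar quotas and give
every cluster mass at most $1$. Integral circulations correspond to admissible
subsets of $Y$ with at most one point per cluster.

We use two standard facts~\cite{Sch03}. First, if a network has a circulation and
all its bounds are multiples of $\delta$, then one can find in polynomial time a
maximum-weight circulation that is \emph{$\delta$-integral}, meaning that all its
values are multiples of $\delta$. Second, the difference of two integral
circulations has a \emph{conformal decomposition}. This is a decomposition into
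simple cycles, each of which uses its arcs in the direction of the difference.
Starting from the first circulation, we may push one unit around any
subcollection of these cycles without violating a bound.

\begin{lemma}
\label{lem:exchange}
For admissible sets $T,T'$, one can find in polynomial time a bijection
$\pi:T\setminus T'\to T'\setminus T$ such that $(T\setminus P)\cup\pi(P)$ is
admissible for every $P\subseteq T\setminus T'$.
\end{lemma}

\begin{proof}
Decompose the difference of the two circulations in $\cN(X,\varnothing)$. The
tree has no cycle, so every cycle of the decomposition passes through $t$. It
therefore removes one point $p\in T\setminus T'$ and adds one point
$\pi(p)\in T'\setminus T$.
\end{proof}

In particular, the admissible sets are the bases of a matroid. We write $\rk$ for
its rank function. We will use the following property of matroids.
\begin{equation}
\label{eq:swap}
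\parbox{0.85\textwidth}{If $T$ is admissible and both $T\cap F$ and $J$ are bases
of $F\subseteq X$, then $(T\setminus F)\cup J$ is admissible.}
\end{equation}

\subsection{Exact Matching on Clusters}

\begin{lemma}
\label{lem:oracle}
Given $k$ disjoint clusters and an integer $h$, the problem of finding an
admissible set with one point in each cluster and exactly $h$ red points reduces
deterministically to bipartite Exact Matching.
\end{lemma}

\begin{proof}
Take the quota network on the union of the clusters. Replace each arc with bounds
$[\ell,u]$ by $\ell$ mandatory and $u-\ell$ optional unit copies. Form a bipartite
graph with two vertices $e^+,e^-$ for each copy $e$. Join $e^+$ to $g^-$ whenever
the head of $e$ is the tail of $g$, and make this edge red if $e$ is the arc of a
red point. For each optional $e$, also join $e^+$ to $e^-$ by a non-red edge.

Given a perfect matching, call $e$ used if $e^+$ is not matched to $e^-$. Every
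mandatory copy is used. The matching pairs the used copies entering each node
with those leaving it, so they form a circulation. Conversely, every integral
circulation arises in this way. The number of red edges equals the number of
selected red points.
\end{proof}

\subsection{The Local Lemma}

We use the following special case of the theorem of Chandrasekaran, Goyal and
Haeupler~\cite{CGH13}, which derandomizes the algorithm of Moser and
Tardos~\cite{MT10}.

\begin{lemma}[\cite{CGH13}]
\label{lem:lll}
Consider events determined by independent uniform signs, and let $\Delta\ge2$.
Suppose that each event has probability at most $(4\Delta)^{-2}$ and shares a sign
with fewer than $\Delta$ other events. Suppose also that the probability of each
event, given any partial assignment, can be computed in polynomial time. Then
signs avoiding all events can be found deterministically, in time polynomial in
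$\Delta$ and the numbers of signs and events.
\end{lemma}

\section{Laminar Quotas}
\label{sec:laminar}

\begin{theorem}[Laminar FMMD]
\label{thm:laminar}
There is a deterministic polynomial-time algorithm that takes $Y\subseteq X$,
$R>0$ and weights $w\in\mathbb{Q}^Y$, and has the following guarantee. If
$S\subseteq Y$ is admissible and $\diver(S)\ge R$, then it returns an admissible
$T\subseteq Y$ with
\[
        \diver(T)\ge R/2^{17}
        \qquad\text{and}\qquad
        w(T)\ge w(S).
\]
\end{theorem}

Trying every pairwise distance as $R$ gives a $2^{17}$-approximation. Throughout
this section, balls are taken in $Y$. Let $x^\star\in[0,1]^Y$ maximize $w\cdot x$
subject to
\begin{equation}
\label{eq:lp}
        \ell_A\le x(A\cap Y)\le u_A\quad(A\in\cL),
        \qquad
        x(B(p,R/2))\le1\quad(p\in Y).
\end{equation}
The indicator vector of $S$ satisfies~\eqref{eq:lp}, so $w\cdot x^\star\ge w(S)$.
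If \eqref{eq:lp} has no solution, the algorithm reports failure. The main step is
the following lemma.

\begin{lemma}[Sparsification]
\label{lem:sparsify}
One can find in polynomial time a $2^{-12}$-integral vector $x\in[0,1]^Y$ that
satisfies the laminar quotas, has $w\cdot x\ge w\cdot x^\star$, and gives every
ball of radius $R/28$ mass at most $1$.
\end{lemma}

\subsection{Cells}

Put $a=R/14$, so that every ball of radius $7a$ has $x^\star$-mass at most $1$.
Call $p$ \emph{heavy} if $x^\star(B(p,a))>1/2$. Choose a maximal set of heavy
points at pairwise distance at least $2a$, and call them \emph{centers}. The
\emph{cell} of a center $c$ is $B(c,2a)$. Its \emph{outer part} is
$O_c=B(c,2a)\setminus B(c,a)$. A point in no cell is \emph{free}. For a free point
$p$, let $F_p$ be the set of free points in $B(p,a)$.

\begin{lemma}
\label{lem:cells}
The cells are disjoint, and every ball of radius $a$ meets at most one of them.
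For each free point $p$, define $E_p=F_p\cup O_c$ if $B(p,a)$ meets the cell of
$c$, and $E_p=F_p$ if it meets no cell. Then $B(p,a)\subseteq E_p$ and
$x^\star(E_p)\le1/2$.
\end{lemma}

\begin{proof}
For distinct centers $c,c'$, the balls $B(c,a)$ and $B(c',a)$ are disjoint and
have total mass more than $1$. They cannot both lie in $B(c,7a)$, so
$d(c,c')>6a$. Points of different cells are therefore more than $2a$ apart, which
proves the first sentence.

A free point $p$ is at distance at least $2a$ from every center. Hence $B(p,a)$ is
disjoint from $B(c,a)$ for every center $c$, and so $B(p,a)\subseteq E_p$. By
maximality, $p$ is not heavy. This gives the mass bound when $E_p=F_p$. Otherwise
$d(p,c)<3a$, and $E_p\subseteq B(c,4a)\setminus B(c,a)$. This set has mass less
than $1/2$ because $c$ is heavy.
\end{proof}

We use the quota network whose clusters are the cells, with one change. For each
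center $c$, the point arcs of $O_c$ end at a new node $o_c$, and an arc with
bounds $[0,1]$ joins $o_c$ to the cell. The flow on this arc is the mass of
$O_c$. Every cell has $x^\star$-mass at most $1$, so $x^\star$ defines a
circulation.

\subsection{Halving}

For $j\ge13$, put
\[
        \varepsilon_j=\sqrt{2(4j+7)\,2^{-j}\ln2}.
\]
We have $\varepsilon_{13}<0.1$ and $\varepsilon_{j+1}<\frac34\varepsilon_j$, so
$\sum_{j\ge13}\varepsilon_j<0.4$.

\begin{lemma}
\label{lem:halving}
Let $j\ge13$. Let $x$ be a $2^{-j}$-integral circulation such that $x(F_p)\le1$
for every free $p$ with $x_p>0$. In time polynomial in $2^j$ and the input size,
one can find a $2^{-(j-1)}$-integral circulation $x'$ such that:
\begin{enumerate}[label=(\roman*)]
\item the support of $x'$ is contained in that of $x$, and
$w\cdot x'\ge w\cdot x$;
\item $|x'(O_c)-x(O_c)|\le2^{-j}$ for every center $c$;
\item $|x'(F_p)-x(F_p)|\le\varepsilon_j$ for every free $p$ with $x_p>0$.
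\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=2^j$ and $\delta=1/D$. Call an arc \emph{odd} if its flow is an odd
multiple of $\delta$. By conservation, every node is incident to an even number
of odd arcs. At each node other than $t$, pair these arcs arbitrarily, ignoring
their directions. This partitions the odd arcs into trails. Each trail either is
closed and avoids $t$, or starts and ends at $t$ and avoids it in between.

Choose a direction for each trail and push $\delta$ along it. Conservation is
preserved, every odd arc changes by $\delta$, and no other arc changes. All bounds
are integers and hence multiples of $2\delta$. So the result is a
$2\delta$-integral circulation, whatever the directions. An arc with flow zero is
not odd, so the support does not grow. Applying the bound $\delta$ to the arc
leaving $o_c$ gives~(ii).

It remains to choose the directions. The arc of a free point ends at $t$. A trail
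therefore contains at most two free points, and if it contains two, they change
in opposite directions. Thus each trail changes the mass of $F_p$ by $0$ or
$\pm\delta$.

Choose the directions independently and uniformly. For each free $p$ with
$x_p>0$, consider the event that (iii) fails for $p$. The set $F_p$ contains at
most $D$ support points, so the event depends on at most $D$ trails. By
Hoeffding's inequality, its probability is at most
\[
        2\exp\bigl(-\varepsilon_j^2D/2\bigr)=2\cdot2^{-(4j+7)}=(8D^2)^{-2}.
\]
For free points, $q\in F_p$ if and only if $p\in F_q$. Hence each free support
point affects at most $D$ events, and each trail affects at most $2D$. An event
thus shares a trail with fewer than $2D^2$ others. Its conditional probabilities
are binomial tails. Lemma~\ref{lem:lll}, with $\Delta=2D^2$, finds directions
satisfying~(iii).

Reversing all trails negates $x'-x$ and preserves (ii) and (iii). One of the two
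choices has $w\cdot x'\ge w\cdot x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparsify}]
Let $L\ge13$ be the least integer with $2^L\ge100n$. Restrict each point arc to
the interval between $x_p^\star$ rounded down and rounded up to a multiple of
$2^{-L}$. The circulation $x^\star$ obeys these bounds, so we can find a
$2^{-L}$-integral circulation of at least the same weight that obeys them. This
changes the mass of any set by at most $0.01$.

Apply Lemma~\ref{lem:halving} for $j=L,L-1,\ldots,13$. A point in the current
support was in the support at every earlier step. By induction and
Lemma~\ref{lem:cells}, every free point $p$ in the current support satisfies
\[
        x(F_p)\le x(E_p)
        \le\frac12+0.01+\sum_{j\ge13}\bigl(\varepsilon_j+2^{-j}\bigr)<1.
\]
In particular, the hypothesis of Lemma~\ref{lem:halving} holds at every step.

Let $x$ be the final vector, and consider a ball of radius $a/2=R/28$. If it
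contains a free support point $p$, then it lies in $B(p,a)\subseteq E_p$, and its
mass is less than $1$. Otherwise all its support points lie in one cell, whose
mass is at most $1$.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Theorem~\ref{thm:laminar}]
Take $x$ from Lemma~\ref{lem:sparsify}, and put $s=R/(28\cdot2^{12})\ge R/2^{17}$.
Join two support points if their distance is less than $s$.

We claim that the connected component of a support point $p$ lies in
$B(p,R/28)$. Otherwise, take a simple path from $p$ that leaves this ball. Its
first $2^{12}+1$ points are at distance less than $2^{12}s=R/28$ from $p$. Each
has mass at least $2^{-12}$, so the ball has mass more than $1$, a contradiction.

Every component therefore has mass at most $1$. Thus $x$ is a circulation in the
quota network on its support, with the components as clusters. A maximum-weight
integral circulation in this network gives an admissible set $T$ with
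$w(T)\ge w\cdot x\ge w(S)$. Its points lie in different components, so
$\diver(T)\ge s$.
\end{proof}

\section{One Crossing Color}
\label{sec:crossing}

\begin{theorem}[FMMD with a crossing color]
\label{thm:crossing}
For laminar quotas and one crossing color in a general metric, there is a
deterministic polynomial-time algorithm with access to bipartite Exact Matching
that returns a feasible set of diversity at least $\OPT/2^{21}$. Consequently,
such a set can be found with high probability in time $\poly(n,m)$.
\end{theorem}

We may assume that $k\ge2$. Fix an optimal solution $S$. The algorithm tries all
values of $R=\OPT$ and $h=|S\cap X_0|$, and we analyze the correct pair. Put
$r=R/2^{21}$.

\subsection{Walks and Certificates}

\begin{definition}
Let $V\subseteq X$. A \emph{walk} in $V$ is a sequence of admissible subsets of
$V$, each of diversity at least $r$, in which consecutive sets differ by at most
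one exchange of a point.

A \emph{certificate} for $V$ is a nonempty set $Z\subseteq V$ with two properties:
\begin{enumerate}[label=(\roman*)]
\item every admissible subset of $V$ has at least $|Z|$ points in
$\bigcup_{p\in Z}B(p,3r)$;
\item every point of $Z$ is at distance less than $2r$ from another point of $V$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:walk}
Let $T^-,T^+\subseteq V$ be admissible sets of diversity at least $8r$. In
polynomial time, one can find either a walk in $V$ from $T^-$ to $T^+$, or a
certificate $Z\subseteq T^-$ for $V$.
\end{lemma}

\begin{proof}
Let $\pi:T^-\setminus T^+\to T^+\setminus T^-$ be given by
Lemma~\ref{lem:exchange}. Define a directed graph on $T^-\setminus T^+$ with an
arc $p\to p'$ whenever $d(\pi(p),p')<r$. Loops are allowed. Both sets have
diversity at least $8r$, so all indegrees and outdegrees are at most $1$. The
graph is thus a disjoint union of paths and cycles. Also, every $\pi(p)$ is at
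distance at least $8r$ from $T^-\cap T^+$.

\paragraph{The paths.}
Obtain $T^0$ from $T^-$ by replacing $p$ with $\pi(p)$ for every $p$ on a cycle.
This set is admissible. It has exactly one point in $B(p,r)$ for each $p\in T^-$,
and no other points.

From $T^0$, perform the remaining exchanges one at a time, processing each path
from its last vertex to its first. When $\pi(p)$ is inserted, any point of $T^-$
at distance less than $r$ from it has already been removed. This gives a walk
from $T^0$ to $T^+$. It remains to get from $T^-$ to $T^0$.

\paragraph{The cycles.}
For $p\in T^-$, let $C_p=V\cap B(p,2r)$. Points of different sets $C_p$ are more
than $4r$ apart. Consider the quota network on $V$ with these sets as clusters.
The circulations of $T^-$ and $T^0$ agree on every arc incident to $t$. A
conformal decomposition of their difference therefore consists of cycles that
avoid $t$. We push around these cycles one after another.

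Let $T$ be the current set and $\Gamma$ the next cycle. Like $T^0$, the set $T$
has exactly one point in each $B(p,r)$ with $p\in T^-$. We will find either a
certificate, or a walk from $T$ to the set obtained by pushing around $\Gamma$.

Delete $t$ from the residual graph of $T$, and let $\Lambda$ be the set of nodes
reachable from $\Gamma$. Define
\[
        Z=\{p\in T^-:C_p\in\Lambda\},
        \qquad
        U=\bigcup_{p\in Z}B(p,3r),
\]
and let $W$ be the set of points of $V$ whose point arcs have their tails in
$\Lambda$. The cycle $\Gamma$ is not contained in the tree, so $Z\ne\varnothing$.
There are two cases.

\paragraph{Case 1: $W\subseteq T\cup U$.}
We show that $Z$ is a certificate. Each cluster in $\Lambda$ is entered by a
residual arc from a tree node. That arc belongs to a point outside $T$. The
cluster also contains a point of $T$, so property~(ii) holds.

For~(i), let $T'\subseteq V$ be any admissible set. By conservation, $|T'\cap W|$
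equals the flow of $T'$ on the tree arcs entering $\Lambda$, minus its flow on the
tree arcs leaving $\Lambda$, plus $k$ if the root is in $\Lambda$. No residual tree
arc of $T$ leaves $\Lambda$. Hence, for $T$, the entering arcs are at their lower
bounds and the leaving arcs are at their upper bounds. It follows that
$|T'\cap W|\ge|T\cap W|$. Since $W\setminus U\subseteq T$, we obtain
\[
        |T'\cap U|
        \ge|T'\cap W|-|W\setminus U|
        \ge|T\cap W|-|W\setminus U|
        =|T\cap W\cap U|.
\]
For $p\in Z$, the point of $T$ in $C_p$ gives a residual arc from $C_p$ to the
tail of its point arc. So this point lies in $W$, and it also lies in $U$. The
right side is therefore at least $|Z|$.

\paragraph{Case 2: there is a point $z\in W\setminus(T\cup U)$.}
The point $z$ lies in no cluster. Indeed, a cluster containing $z$ would belong
to $\Lambda$, and then $z$ would belong to $U$. Take a shortest residual path that
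avoids $t$ and leads from $\Gamma$ to the tail of the arc of $z$. Extend it by
that arc. The result is a path $\Pi$ from a node $v$ of $\Gamma$ to $t$, which
meets $\Gamma$ only at $v$.

Now change the flow one arc at a time, in three stages.
\begin{enumerate}[label=(\arabic*)]
\item Push one unit along the arcs of $\Pi$, from last to first.
\item Push one unit along the arcs of $\Gamma$, from last to first, where
$\Gamma$ is read as starting and ending at $v$.
\item Undo the pushes of stage~(1), from the first arc of $\Pi$ to the last.
\end{enumerate}
The net effect is to push one unit around $\Gamma$. Since $\Pi$ and $\Gamma$ share
no arc, all bounds hold throughout. At every intermediate moment, $t$ receives
one unit more than it sends, and exactly one other node sends one unit more than
it receives. Call this node the \emph{marker}. It travels from $t$ backward along
$\Pi$, backward around $\Gamma$, and forward along $\Pi$ to $t$.

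Whenever the marker is at a cluster, setting the flow from that cluster to $t$ to
zero would restore conservation everywhere. At these moments the point arcs
carrying flow thus form an admissible set with at most one point per cluster.
Record these sets, together with the initial and final sets. Between two
consecutive records, the marker crosses exactly two point arcs. So the two sets
differ by at most one exchange.

Finally, we check the diversity of a recorded set. Its points other than $z$ lie
in different clusters and are more than $4r$ apart. Let $y$ be such a point, with
$y\in C_p$. If $p\in Z$, then $d(y,p)<2r$ and $d(z,p)\ge3r$. If $p\notin Z$, then
neither $\Pi$ nor $\Gamma$ visits $C_p$, so $y\in T$. In that case $d(y,p)<r$ and
$d(z,p)\ge2r$. In both cases $d(y,z)>r$, so the recorded sets form a walk.

\medskip

There are at most $k$ cycles $\Gamma$, since each removes a point of $T^-$. If
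Case~1 never occurs, concatenating the walks gives a walk from $T^-$ to $T^+$.
\end{proof}

\subsection{Freezing a Certificate}

The algorithm maintains a set $Y$ of \emph{active} points, a family $\cK$ of
disjoint \emph{frozen clusters}, and a set $Q$ consisting of one representative
from each frozen cluster. Initially $Y=X$ and $\cK=Q=\varnothing$.

\begin{definition}
\label{def:valid}
The state $(Y,\cK,Q)$ is \emph{valid} if:
\begin{enumerate}[label=(\roman*)]
\item each frozen cluster has diameter less than $6r$ and is at distance at least
$2r$ from $Y$;
\item each frozen cluster contains exactly one point of $S$, and all other points
of $S$ lie in $Y$;
\item $\rk(Y)=k-|Q|$, and the set $S_Q=Q\cup(S\cap Y)$ is admissible.
\end{enumerate}
\end{definition}

The initial state is valid. In a valid state, (i) and (ii) show that distinct
frozen clusters are at distance at least $R-12r\ge R/2$, and that
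$\diver(S_Q)\ge R/2$. By (iii), every admissible subset of $Y\cup Q$ consists of
$Q$ and a basis of $Y$.

\begin{lemma}
\label{lem:freeze}
Let $(Y,\cK,Q)$ be valid. Let $T\subseteq Y\cup Q$ be admissible with
$\diver(T)\ge8r$, and let $Z\subseteq T$ be a certificate for $Y\cup Q$. Then
$Z\subseteq Y$, and the following state is valid:
\[
        Y'=Y\setminus\bigcup_{p\in Z}B(p,5r),
        \qquad
        \cK'=\cK\cup\{Y\cap B(p,3r):p\in Z\},
        \qquad
        Q'=Q\cup Z.
\]
\end{lemma}

\begin{proof}
A point of $Q$ is at distance at least $2r$ from every other point of $Y\cup Q$.
By property~(ii) of a certificate, $Z\subseteq Y$. Put
$U=\bigcup_{p\in Z}B(p,3r)$. Since $Q\cup Z\subseteq T$ and $\diver(T)\ge8r$, these
balls are disjoint and contain no point of $Q$. Each new cluster therefore
contains exactly one point of $Q'$. Condition~(i) of Definition~\ref{def:valid}
follows from the triangle inequality.

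The admissible set $S_Q$ has at least $|Z|$ points in $U$, and they belong to
$S\cap Y$. Each ball $B(p,3r)$ contains at most one point of $S$. Hence each new
cluster contains exactly one. Every other point of $S\cap Y$ is at distance at
least $R-3r\ge5r$ from $Z$, and so lies in $Y'$. This proves~(ii).

For~(iii), put $F=Y\setminus U$. Any independent subset of $F$ extends to an
admissible subset of $Y\cup Q$. That set contains $Q$ and at least $|Z|$ points of
$U$. Therefore
\[
        \rk(F)\le k-|Q|-|Z|=k-|Q'|.
\]
We have $T\setminus F=Q'$, so $|T\cap F|=k-|Q'|$. By the previous paragraph, the
set $S\cap F=S\cap Y'$ has the same size. Both sets are independent, so both are
bases of $F$. As $S\cap Y'\subseteq Y'\subseteq F$, we get $\rk(Y')=k-|Q'|$.
By~\eqref{eq:swap}, the set $(T\setminus F)\cup(S\cap F)=Q'\cup(S\cap Y')$ is
admissible.
\end{proof}

\subsection{Finding a Feasible Solution}

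\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
Let $w$ be the indicator vector of the red points. Starting from the initial
state, repeat the following round.

Apply Theorem~\ref{thm:laminar} to $Y\cup Q$ with distance parameter $R/2$, once
with weights $-w$ and once with weights $w$. The admissible set $S_Q$ has
diversity at least $R/2$. We therefore obtain admissible sets
$T^-,T^+\subseteq Y\cup Q$ of diversity at least $R/2^{18}=8r$ with
\[
        w(T^-)\le w(S_Q)\le w(T^+).
\]
Apply Lemma~\ref{lem:walk} with $V=Y\cup Q$. If it returns a certificate, update
the state by Lemma~\ref{lem:freeze} and start a new round. Each update enlarges
$Q$, and $|Q|\le k$. So after at most $k+1$ rounds we have a valid state and a
walk from $T^-$ to $T^+$.

For each set $T$ on the walk, form $k$ clusters: the frozen clusters, and a
singleton for each point of $T\setminus Q$. They are pairwise at distance at least
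$r$, because $T\setminus Q\subseteq Y$ and $\diver(T)\ge r$. Use
Lemma~\ref{lem:oracle} to look for an admissible set with one point in each
cluster and exactly $h$ red points. Any such set is feasible and has diversity at
least $r=\OPT/2^{21}$.

We claim that one of these searches succeeds. The red count changes by at most
one in each step of the walk. Some set $T$ on the walk thus has $w(T)=w(S_Q)$,
which means that $w(T\setminus Q)=w(S\cap Y)$. Both $T\setminus Q$ and $S\cap Y$
are bases of $Y$. By~\eqref{eq:swap}, the set
\[
        (S\setminus Y)\cup(T\setminus Q)
\]
is admissible. It has one point in each of the $k$ clusters, and its red count is
$w(S)=h$. This proves the claim.

There are $O(n^2)$ candidates for $R$, and at most $k+1$ candidates for $h$ in
$[\ell_0,u_0]$. We abandon a pair if a subroutine fails or the number of rounds
exceeds $k+1$. Among the feasible sets found, we return the most diverse. Apart
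from the calls to Exact Matching, every step is deterministic and takes
polynomial time. The algorithm of~\cite{MVV87}, repeated polynomially many times,
answers all these calls correctly with high probability.
\end{proof}

\subsection{Limits}

\begin{proposition}
\label{prop:limits}
Fix $\alpha\ge1$. The following hold even in ultrametrics.
\begin{enumerate}[label=(\roman*)]
\item Bipartite Exact Matching reduces deterministically to $\alpha$-approximating
FMMD with a partition and one crossing color.
\item It is NP-hard to $\alpha$-approximate FMMD when the colors are the classes
of two partitions.
\end{enumerate}
\end{proposition}

\begin{proof}
For~(i), take a bipartite graph with $k\ge2$ vertices on each side, and let the
points be its edges. Two distinct edges are at distance $1/(2\alpha)$ if they
share their right endpoint, and at distance $1$ otherwise. Each left vertex
defines a color with quota $1$, and the red edges have quota $h$. The feasible
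sets of diversity greater than $1/(2\alpha)$ are exactly the perfect matchings
with $h$ red edges. If one exists, then $\OPT=1$, and an $\alpha$-approximation
returns one. Its output can be checked directly.

For~(ii), reduce from $3$-dimensional matching~\cite{Kar72} in the same way. The
points are the triples. The first two coordinates define the two partitions, with
all quotas equal to $1$, and the third coordinate defines the distances.
\end{proof}

\section{Discussion}

Our factors are far from the lower bound of $2$, and we do not determine the best
polynomial-time factor even for disjoint colors. Most of our loss comes from
stopping the halving at granularity $2^{-12}$. Rounding the ball LP cannot give a
factor below $4$~\cite{MTW26}.

We also do not handle two or more crossing colors. For any constant number of
them, the problem on separated clusters can still be solved algebraically. What
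fails is the intermediate value argument: a walk traces only a curve in the space
of color counts, and this curve can miss the target. A polynomial-time
constant-factor approximation for a laminar family with any constant number of
crossing colors would extend both Theorem~\ref{thm:crossing} and the
polynomial-time guarantee of~\cite{MNS26} for a constant number of overlapping
colors.

\end{document}
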